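# Cascading Bandits without Attribution: The Minimax Cost of Frequent Messages and Delayed Conversions

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that sends a user several messages often sees her convert later without learning which message was responsible. We study cascading bandits with frequency control when the agent observes only conversion times: no click labels, no rejections and no abandonments. Suppose there are $N$ messages, at most $M$ of them are sent to each of $T$ users within a window of length $D$, and the delay has interquartile range $b\le D$. We give a polynomial-time algorithm whose regret has leading term $\tilde O(\sqrt{NT(1+Mb/D)})$. It needs no moment assumption on the delay. For every log-concave delay law, we prove a lower bound that matches up to logarithmic factors, even if the law is known and lists may be revised while they are being sent. Thus the length of the delay has only an additive cost, whereas its spread, measured in messages, multiplies the regret. The algorithm sorts the messages through many simultaneous randomized exchanges, each judged by the conversions in a short time window.

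## 1 Background

### 1.1 Introduction

Wang, Cao, Zhang and Qi [1] introduced a cascading bandit in which an agent chooses both a list of messages and the frequency at which to send them. A higher frequency gives more chances to convert but makes users more likely to leave, and responses arrive after a random delay of at most $\tau_{max}$. They state a regret bound of $O((N+M^2)\sqrt{T\log T}+N\tau_{max})$.

Frequency and delay contribute separate terms to this bound because every response is labelled with the message that caused it. Many conversions carry no such label. If reminders go out daily and users take anywhere up to a week to act, a purchase has seven plausible causes. A user who does nothing may have rejected the last message or stopped reading long ago. In this situation a higher frequency also makes the data harder to interpret. We determine how much harder.

The answer depends on
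$$B=1+Mb/D,$$
which is roughly the number of messages that fit in the interquartile range of the delay. We prove three results.

1. Conversion times alone suffice for regret $\tilde O(\sqrt{NBT}+a+D)$, where $a$ is the first quartile of the delay (Theorem 3.5).
2. For every log-concave delay law, every policy has worst-case regret $\Omega(\min\{T,\sqrt{NBT}\})$ (Theorem 4.1 and Corollary 4.2).
3. Under the delay assumption of [1], with $\tau_{max}\le D$ and $T$ large enough, the minimax regret is $\tilde\Theta(\sqrt{NT(1+M\tau_{max}/D)})$.

Since $B\le 2M$, our leading term has a smaller polynomial dependence on $N$ and $M$ than the bound of [1], although the feedback is much weaker. We give all conversions the same reward. This is the case in which attribution is at issue, since an observed reward specific to one message would act as its label.

Section 2 defines the model and computes the effect of exchanging two messages. Section 3 presents the algorithm, and Section 4 the lower bound. Complete proofs are in the supplementary material.

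### 1.2 Related Work

Cascading bandits were introduced in [2], and their minimax regret with observed click positions is $\tilde\Theta(\sqrt{NT})$ [3]. Abandonment was added in [4], and frequency control with delay in [1]. In all these models the agent sees which item was chosen.

In stochastic bandits, delay typically costs an additive term [5], which can be expressed through quantiles [6]. Delayed conversions with a known delay law are treated in [7]. The cost remains additive when rewards are aggregated anonymously [8], because the learner can repeat one arm for a long time. That remedy is unavailable for a list of distinct messages. Multiplicative costs are known for adversarial composite feedback [9]. Attribution has also been studied in bidding with mixed delayed rewards [10] and in offline learning from attribution sets [11]. We know of no earlier regret bound for cascades with unattributed conversions.

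Several of our tools have precedents. Randomized exchanges are used to remove position bias in FairPairs [12], TopRank [13] and BubbleRank [14], all of which observe clicks on individual items. Comparing positions with probability inversely proportional to their distance is the harmonic sorter of Olesker-Taylor [15]. We need a weighted analysis of such a sorter, in which comparisons are noisy, incur regret and affect one another. Frequencies are discarded by successive elimination [16].

## 2 Problem Formulation

There are $N\ge3$ messages with unknown attraction probabilities $v_i\in[0,1/2]$. (The constants in [1] also require these probabilities to be bounded away from one.) User $r=1,\dots,T$ arrives at time $r$. The agent then picks a *frequency* $m\in[M]$, where $M\le N$, and sends $m$ distinct messages at offsets $t_k=(k-1)D/m$, where $D\ge1$. Each message may be chosen at the moment it is sent.

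An examined message $i$ attracts the user with probability $v_i$. If it does not, she stays with probability $q(m)$, where $q$ is unknown and non-increasing. Equivalently, she has an independent *patience* $P\in[m]$ with
$$\Pr(P\ge k)=\lambda_k:=q(m)^{k-1},\qquad 0^0=1.$$
If the first attractive position $J$ satisfies $J\le P$, she converts at offset $X=t_J+\tau$. Otherwise $X=\infty$. The delay $\tau\ge0$ is independent of everything else and has the same law for all users, who are independent.

At time $r+X$ the agent learns that user $r$ has converted. **It observes nothing else.** About the delay it knows only numbers $a\ge0$ and $0\le b\le D$ such that
$$\Pr(\tau<a)\le\tfrac14,\qquad \Pr(\tau>a+b)\le\tfrac14. \tag{2.1}$$
Corollary 4.3 shows how to learn these numbers when the delay is bounded.

**Example 2.1.** Take $D=200$ and $M=100$. A delay uniform on $[0,50]$ has $B=13.5$. A delay uniform on $[500,502]$ is far longer but has $B=1.5$.

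A *ranking* $\sigma$ is a permutation of all $N$ messages, and playing $(\sigma,m)$ sends its first $m$ entries. With $Q_i(\sigma)=\prod_{k\le i}(1-v_{\sigma(k)})$, the conversion probability is
$$U(\sigma,m)=\sum_{k\le m}\lambda_kv_{\sigma(k)}Q_{k-1}(\sigma)=1-\sum_{i\le m}\Pr(P=i)\,Q_i(\sigma). \tag{2.2}$$
For the analysis, label the messages so that $v_1\ge\dots\ge v_N$. This ranking minimizes every $Q_i$, and we mark its quantities with a star. Let $V(m)$ be its value at frequency $m$, let $V^*=\max_mV(m)$, and let $m^*$ be the smallest maximizer. The regret is
$$Reg(T)=TV^*-\mathbb E[\text{number of the }T\text{ users who eventually convert}].$$

To compare messages, we give position $k$ the *score*
$$Y_k=\psi(X-t_k),\qquad \psi(x)=\Big(1-\frac{|x-a|}{W}\Big)_+,\qquad W=\frac{4BD}{M}.$$
Since $4b\le W\le8D$, all scores are known $\Lambda=\lceil a+9D\rceil$ steps after the user arrives. Moreover,
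$$\sum_{k\le m}Y_k\le1+Wm/D\le5B. \tag{2.3}$$

A score mixes the effects of many messages. Its response to an exchange nevertheless always has the correct sign. Put $\beta=1-q(m)+1/m$. Call positions $l,l'>k$ *compatible* if both exceed $m$, or if both are at most $m$ and their distances from $k$ are within a factor of two.

**Lemma 2.2.** *Fix $m$, a ranking $\rho$, and positions $k\le m$ and $l>k$. Let $\rho'$ exchange these positions, and put $\Delta=v_{\rho(l)}-v_{\rho(k)}$. Then*
$$U(\rho',m)-U(\rho,m)=u_{kl}\Delta,\qquad \mathbb E_{\rho'}Y_k-\mathbb E_\rho Y_k=\kappa_{kl}\Delta,$$
*where $u_{kl}=\sum_{i=k}^{\min(l-1,m)}\Pr(P=i)Q_i(\rho)/(1-v_{\rho(k)})$ and the slopes $\kappa_{kl}$ satisfy the following.*

*(a) $\kappa_{kl}\ge u_{kl}/8$. In particular, $\kappa_{kl}\ge\lambda_mQ_m(\rho)/8$ if $l>m$.*

*(b) If $k\le K\le m$ and $d=\min(l,K+1)-k$, then $\kappa_{kl}\ge\frac1{72}\lambda_KQ_K(\rho)\max\{\beta d,\min(1,d/B)\}$.*

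*(c) If $l,l'$ are compatible, then $\kappa_{kl'}\le32\kappa_{kl}$.*

**Proof outline:** Exchanging an attractive message with an unattractive later one can only postpone or cancel the conversion. Under (2.1), either change lowers the expected score. $\square$

## 3 Learning without Attribution

Let $L=\lceil C_0\log(NT)\rceil$, where $C_0$ is a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that do not depend on $C_0$.

### 3.1 Learning Algorithm

The algorithm maintains one ranking $\sigma$ and improves it in layers. A *layer* is a family of disjoint sets of positions $\{k\}\cup G_k$. Here $k\le m$ is a *slot*, and $G_k$ is a nonempty set of pairwise compatible later positions, called its *challengers*. Algorithm 1 tests all the slots on the same users.

---

**Algorithm 1: Test a layer at frequency $m$, with $n$ a power of two**

1. For $n'=1,2,4,\dots,n$:
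   - Serve a *batch* of $n'$ users. Independently for each user and slot $k$, draw nothing with probability $1/2$, and otherwise draw $l$ uniformly from $\{k\}\cup G_k$. If $l$ is a challenger that has not been dropped, exchange positions $k$ and $l$ of $\sigma$ for this user.
   - Serve $\Lambda$ users with $(\sigma,m)$.
   - For each slot $k$ and each $l\in\{k\}\cup G_k$, let $S_l$ be the sum of $Y_k$ over the users in this batch for whom $l$ was drawn.
   - Drop $l\in G_k$ if $\sqrt{S_l}<\sqrt{S_k}-4\sqrt L$.
2. For each slot $k$, take the remaining challenger $l$, if any, with the largest $S_l$ in the last batch. If $\sqrt{S_l}>\sqrt{S_k}+4\sqrt L$, exchange positions $k$ and $l$ of $\sigma$ permanently.

---

For $K\le m$, a *random $K$-layer* is of one of the following types, each with probability $1/2$.

- **Inner.** Draw $d\in[K]$ with probability proportional to $1/d$, and draw a uniform parity. Set $G_k=\{k+d\}$ for every $k\le K-d$ such that $\lceil k/d\rceil$ has that parity.
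- **Outer.** Set $s=\min(2^i,K)$, with $i$ uniform in $\{0,\dots,\lceil\log_2N\rceil\}$. Independently choose a uniform class among $\{l:l>m\}$ and the sets $\{l\le m:2^j\le l-K<2^{j+1}\}$, $0\le j\le\log_2N$. Assign each position of the class independently to a uniform slot in $(K-s,K]$. Omit slots without challengers.

To *thin* a layer, draw $\nu$ uniformly from $\{2^{-i}:0\le i\le\lceil\log_2N\rceil\}$ and keep each slot independently with probability $\nu$. Thinning stops many large improvements from masking one another.

Sorting separately for each frequency would cost too much, so we group frequencies. Put $K_0=0$ and $K_{i+1}=K_i+\max(1,\lfloor K_i/L\rfloor)$, and call the integer intervals $(K_i,K_{i+1}]$ *cells*. At most $L^2$ cells meet $[M]$.

The procedure $\mathrm{Sort}(m,n)$ goes through all $K\in\{K_i:1\le K_i<m\}\cup\{m\}$. For each $K$, it runs Algorithm 1 on $L^9$ independent thinned random $K$-layers in succession.

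Finally, let $n_0$ be the least power of two that is at least $NB+2\Lambda$, and put
$$\epsilon_n=L^{13}\sqrt{NB/n}+\Lambda/n.$$

---

**Algorithm 2: Learn the ranking and the frequency from conversion times**

Start with any ranking and with all frequencies active. For epochs $n=n_0,2n_0,4n_0,\dots$:

1. In each cell that contains an active frequency, run $\mathrm{Sort}(m,n)$ for its smallest and its largest active $m$.
2. For each active $m$, serve $\lceil n/M\rceil$ users with $(\sigma,m)$. Then serve $n$ further users with $\sigma$ and any active frequency.
3. Let $\hat U_m$ be the average of $(1-X/n)_+$ over the $\lceil n/M\rceil$ users assigned to $m$. Keep $m$ active if $\hat U_m\ge\max_{m'}\hat U_{m'}-11\epsilon_n$.

---

The algorithm uses $O(N)$ operations per user on average, and it fixes each list when the user arrives.

### 3.2 Regret Analysis

Call a batch *accurate* if all its sums satisfy $|\sqrt{S_l}-\sqrt{\mathbb ES_l}|\le2\sqrt L$, with expectations conditional on the start of the batch. By Bernstein's inequality, a batch is inaccurate with probability at most $2Ne^{-L}$.

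For a slot $k$, let $g_k=\max_{l\in G_k}(v_{\sigma(l)}-v_{\sigma(k)})_+$ be its best available improvement, and let $\hat g_k$ be the improvement that Algorithm 1 makes. Condition on slot $k$ making no exchange, and average over the draws at the other slots. Write $\mu_k$, $\bar\kappa_{kl}$ and $\bar u_{kl}$ for the resulting means of $Y_k$, $\kappa_{kl}$ and $u_{kl}$. A slot makes no exchange with probability at least $1/2$, so (2.3) gives
$$\sum_k\mu_k\le10B. \tag{3.1}$$

**Lemma 3.1.** *As long as the batches of Algorithm 1 are accurate, the following hold.*

*(a) Every permanent exchange moves a strictly better message forward.*

*(b) The conditional expected losses of the batches, relative to playing $(\sigma,m)$, sum to at most $C\sqrt{LNBn}$.*

*(c) With $\mu_k$ and $\kappa_k=\min_{l\in G_k}\bar\kappa_{kl}$ evaluated in the last batch,*
$$\kappa_k(g_k-64\hat g_k)\le e_k:=C\Big(\sqrt{L\mu_k|G_k|/n}+L|G_k|/n\Big).$$

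To measure progress, put $\Theta_i(\sigma)=\sum_{k\le i}v_{\sigma(k)}$ and $\Gamma_i=\Theta_i^*-\Theta_i(\sigma)\ge0$. Call positive weights $\omega_1,\dots,\omega_K$ *regular* if $\sum_{i\in I}\omega_i\le L|I|\min_I\omega$ for every interval $I\subseteq[K]$. Define
$$\Psi=\sum_{i\le K}\omega_i\Gamma_i,\qquad h_k=\sum_{i=k}^{\min(l-1,K)}\omega_i\quad(l\in G_k).$$
In a $K$-layer, $h_k$ does not depend on the choice of $l\in G_k$, and Algorithm 1 lowers $\Psi$ by exactly $\sum_kh_k\hat g_k$.

**Lemma 3.2.** *For every ranking and all regular weights, an unthinned random $K$-layer satisfies $\mathbb E\sum_kh_kg_k\ge c\Psi/L^4$.*

Write $\delta_i=Q_i(\sigma)-Q_i^*$. Say that $\sigma$ is *$\epsilon$-sorted for $m$* if
$$\beta\sum_{i\le m}\lambda_i\delta_i\le\epsilon,\qquad\text{and}\qquad\lambda_j\delta_j\le\epsilon\ \text{ for all $j\le m$ in the cell of $m$.} \tag{3.2}$$
Exchanges that move a better message forward preserve this property.

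**Lemma 3.3.** *Let $NB\le n\le2T$. The probability that all batches of $\mathrm{Sort}(m,n)$ are accurate but its output is not $L^{13}\sqrt{NB/n}$-sorted for $m$ is at most $2Ne^{-L}$.*

The next lemma uses the monotonicity of $q$ to show that two frequencies per cell suffice.

**Lemma 3.4.** *Let $m_1\le m^*\le m_2$ lie in one cell, and let $\sigma$ be $\epsilon$-sorted for $m_1$ and for $m_2$. Then*
$$V^*-U(\sigma,m^*)\le8\epsilon+\frac5L\big(V^*-V(m_2)\big).$$

**Theorem 3.5** (Regret of Algorithm 2)**.** *For all attraction probabilities, every non-increasing $q$ and every delay law satisfying (2.1),*
$$Reg(T)\le CL^{27}\sqrt{NBT}+CL^{15}(a+D).$$

**Proof outline:** In epoch $n$, every active frequency is $O(\epsilon_n)$-optimal with the current ranking. Lemmas 3.3 and 3.4 carry this invariant to the next epoch. An epoch has $\tilde O(n)$ users, and Lemma 3.1 bounds the extra cost of its experiments. $\square$

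## 4 The Minimax Regret

The lower bound holds for each delay law separately.

**Theorem 4.1.** *Let the delay have a bounded unimodal density $g$, known to the agent. For every policy there are $\mathbf v$ and $q$ such that*
$$Reg(T)\ge c\min\left\{T,\ \sqrt{NT\max\Big(1,\frac{M}{1+D\|g\|_\infty}\Big)}\right\}.$$

**Proof outline:** Hide $\Theta(M)$ slightly better messages among messages of attraction $\Theta(1/M)$. The total information that one user supplies about them is controlled by $\int\max_kg(x-t_k)\,dx$. This is at most $1+D\|g\|_\infty$ at every frequency. $\square$

**Corollary 4.2.** *Suppose $T\ge NB+(a+D)^2/(NB)$. The minimax regret is $\tilde\Theta(\sqrt{NBT})$ in each of these settings:*

*(a) the delay has any fixed log-concave density, with quartiles $a$ and $a+b$, where $b\le D$;*

*(b) the delay has an arbitrary unknown law on $[0,\tau_{max}]$, where $a=0$ and $b=\tau_{max}\in(0,D]$.*

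For comparison, suppose that conversions in setting (b) are labelled. The agent can then replace $X$ by $t_J+\tau_{max}$ and apply Theorem 3.5 with $b=0$. The leading term becomes $\tilde O(\sqrt{NT})$, which is optimal already for ordinary bandits. For long horizons, losing the labels therefore costs a factor of $\sqrt B$, up to logarithms.

**Corollary 4.3.** *Suppose the agent knows only that $\tau\le\tau_{max}\le D$. Let $b'$ be the distance between the $1/16$ and $15/16$ quantiles of the delay. Then regret $\tilde O(\sqrt{NT(1+Mb'/D)}+D)$ is achievable without knowing $b'$.*

## 5 Conclusion

When conversions are unattributed, the leading term of the minimax regret depends on frequency and delay through a single quantity, the maximum frequency times the spread of the delay. The optimal rate is attainable without observing abandonment and without fitting a delay model.

The result has limits. The logarithmic exponents are large, so Algorithm 2 establishes a rate and is not a tuned practical method. We do not claim that the additive term is optimal. Delays whose spread exceeds the whole window, and unequal rewards that only partly identify the message, remain open.

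## References

[1] D. Wang, J. Cao, Y. Zhang, W. Qi. Cascading bandits: Optimizing recommendation frequency in delayed feedback environments. NeurIPS, 2023.

[2] B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.

[3] D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022.

[4] J. Cao, W. Sun. Dynamic learning of sequential choice bandit problem under marketing fatigue. AAAI, 2019.

[5] P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.

[6] T. Lancewicki, S. Segal, T. Koren, Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.

[7] C. Vernade, O. Cappé, V. Perchet. Stochastic bandit models for delayed conversions. UAI, 2017.

[8] C. Pike-Burke, S. Agrawal, C. Szepesvári, S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. ICML, 2018.

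[9] N. Cesa-Bianchi et al. Nonstochastic bandits with composite anonymous feedback. arXiv:2112.02866.

[10] A. Badanidiyuru, Z. Feng, T. Li, H. Xu. Incrementality bidding via reinforcement learning under mixed and delayed rewards. NeurIPS, 2022.

[11] L. Applebaum, R. Busa-Fekete, A. Y. Chen, C. Gentile, T. Koren, A. Mokhtari. Statistical learning from attribution sets. arXiv:2602.06276.

[12] F. Radlinski, T. Joachims. Minimally invasive randomization for collecting unbiased preferences from clickthrough logs. AAAI, 2006.

[13] T. Lattimore, B. Kveton, S. Li, C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. NeurIPS, 2018.

[14] C. Li et al. BubbleRank: Safe online learning to re-rank via implicit click feedback. UAI, 2019.

[15] S. Olesker-Taylor. A randomised approach to distributed sorting. arXiv:2502.05082.

[16] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

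[17] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*, Chapter VI. Springer, 1981.

# Supplementary Material

## A Notations

- $\eta=\sqrt{NB/n}$. In Lemma 3.3, $(2T)^{-1/2}\le\eta\le1$.
- $\Omega=\sum_{i\le K}\omega_i$ is the total weight.
- $w_i=\lambda_iQ_i(\sigma)$ and $w_i^*=\lambda_iQ_i^*$.
- $\pi_k=1/(2|G_k|+2)$ is the probability of each draw at slot $k$.

For $0\le x\le y\le1/2$ we have $1-y\ge(1-x)e^{-2(y-x)}$. Matching the first $i$ messages of $\sigma$, in decreasing order, with the best $i$ messages gives
$$Q_i^*\ge Q_i(\sigma)e^{-2\Gamma_i},\qquad\text{and hence}\qquad\lambda_i\delta_i\le2w_i\min(1,\Gamma_i). \tag{A.1}$$

## B Proofs

### Proof of Lemma 2.2

The formula for $u_{kl}$ follows from (2.2).

For $x\in[0,\infty]$, put $\phi(x)=\mathbb E\psi(\tau+x)$ and $y=\min(1,x/W)$. The difference $\psi(\tau)-\psi(\tau+x)$ always lies in $[-y,y]$. It is nonnegative if $\tau>a+b$. It is at least $3y/4$ if $\tau\in[a,a+b]$, because $b\le W/4$. By (2.1),
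$$y/8\le\phi(0)-\phi(x)\le y. \tag{B.1}$$

Give each position an independent attraction bit. The exchange raises the probability of the pattern $(1,0)$ at positions $(k,l)$ by $\Delta$, lowers that of $(0,1)$ by $\Delta$, and changes nothing else.

Let $\mathcal R$ be the event that $P\ge k$ and no position before $k$ is attractive. Outside $\mathcal R$, the two patterns give the same outcome. On $\mathcal R$, pattern $(1,0)$ triggers a conversion at position $k$. Pattern $(0,1)$ triggers it at some position $k+Z$, where $Z=\infty$ means that there is no conversion. The score identity therefore holds with
$$\kappa_{kl}=\mathbb E\big[1_{\mathcal R}\,(\phi(0)-\phi(ZD/m))\big],$$
and $u_{kl}=\Pr(\mathcal R,Z=\infty)$. Put $\gamma=D/(mW)$ and $A_{kl}=\mathbb E[1_{\mathcal R}\min(1,\gamma Z)]$. By (B.1), $A_{kl}/8\le\kappa_{kl}\le A_{kl}$.

(a) This follows from $A_{kl}\ge u_{kl}$.

(b) With probability at least $\lambda_KQ_K(\rho)$, we have $P\ge k$ and no position of $[K]\setminus\{k,l\}$ is attractive. Then $\mathcal R$ holds and $Z\ge d$. Hence $A_{kl}\ge\lambda_KQ_K(\rho)\min(1,\gamma d)$.

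Since $B\le2M$, we have $\gamma\ge\max\{1/(4B),1/(8m)\}$. So $\min(1,\gamma d)$ is at least $\frac14\min(1,d/B)$ and at least $d/(8m)$. Also $A_{kl}\ge u_{kl}\ge d(1-q(m))\lambda_KQ_K(\rho)$. The last two bounds give $9A_{kl}\ge\beta d\lambda_KQ_K(\rho)$, and (b) follows.

(c) If $l,l'>m$, the slopes are equal. For $l\le m$, let $Z_0$ be the distance from $k$ to the next attractive position under $\rho$. Because patience is geometric up to $m$,
$$A_{kl}=\Pr(\mathcal R)\,\mathbb Ef(\min(Z_0,l-k)),\qquad f(z)=1-q(m)^z(1-\gamma z)_+.$$
The function $f$ is nondecreasing. It lies between the maximum and the sum of $1-q(m)^z$ and $\min(1,\gamma z)$, each of which at most doubles when $z$ doubles. Thus $f(2z)\le4f(z)$, and $A_{kl'}\le4A_{kl}$. $\square$

### Proof of Lemma 3.1

Put $\Delta_l=v_{\sigma(l)}-v_{\sigma(k)}$ for $l\in G_k$. In a batch of size $n'$, each undropped challenger satisfies
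$$\mathbb ES_k=n'\pi_k\mu_k,\qquad\mathbb ES_l=n'\pi_k(\mu_k+\bar\kappa_{kl}\Delta_l).$$
We will use the fact that $\sqrt x\ge\sqrt y-z$ implies $x\ge y-2z\sqrt y$ for $x,y,z\ge0$.

(a) Slopes are nonnegative. Accuracy therefore forces $\Delta_l>0$ for every permanent exchange, and $\Delta_l<0$ for every dropped challenger.

(b) Call an exchange harmful if $\Delta_l<0$. Undoing all harmful exchanges in a played ranking gives a ranking at least as good as $\sigma$. Undoing one of them multiplies $Q_i$ by a factor $x_e\le1$ that does not depend on the others. Since $1-\prod_ex_e\le\sum_e(1-x_e)$, equation (2.2) bounds the expected loss per user by
$$\sum_k\ \sum_{l\text{ harmful and undropped}}\pi_k\bar u_{kl}|\Delta_l|.$$
Dropping harmful challengers can only lower each $Q_i$. Thus $\bar u_{kl}$ does not increase from one batch to the next.

A harmful challenger that survives a batch of size $n'$ has $\sqrt{\mathbb ES_l}\ge\sqrt{\mathbb ES_k}-8\sqrt L$. Hence $n'\pi_k\bar\kappa_{kl}|\Delta_l|\le16\sqrt{Ln'\pi_k\mu_k}$. By Lemma 2.2(a), the loss of the next batch is at most
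$$256\sum_k|G_k|\sqrt{Ln'\pi_k\mu_k}\le256\sum_k\sqrt{Ln'|G_k|\mu_k}\le C\sqrt{Ln'NB}.$$
The last step uses Cauchy–Schwarz, $\sum_k|G_k|\le N$ and (3.1). The first batch costs at most one, and summing over $n'$ proves (b).

(c) Assume $g_k>0$, since otherwise there is nothing to prove. A challenger $l^*$ attaining $g_k$ is never dropped. Let $\hat l$ be the selected position, with $\hat l=k$ if no exchange is made. Then $\sqrt{\mathbb ES_{\hat l}}\ge\sqrt{\mathbb ES_{l^*}}-8\sqrt L$.

Write these two means as $n\pi_k(\mu_k+\hat x)$ and $n\pi_k(\mu_k+x^*)$. We get
$$\hat x\ge x^*-16\sqrt{\frac{L(\mu_k+x^*)}{n\pi_k}}\ge\frac{x^*}2-16\sqrt{\frac{L\mu_k}{n\pi_k}}-\frac{128L}{n\pi_k}.$$
Finally, $x^*\ge\kappa_kg_k$ and $1/\pi_k\le4|G_k|$, while $\hat x\le32\kappa_k\hat g_k$ by Lemma 2.2(c). $\square$

### Proof of Lemma 3.2

Both sides are integrals over $\theta\ge0$ of their values for the vector $(1\{v_i>\theta\})_i$. We may therefore assume that every position holds a zero or a one.

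Put $h(x)=\sum_{i=x}^K\omega_i$, which is zero for $x>K$, and $d_x=K+1-x$. Let $y$ be the number of ones beyond position $K$. An *inversion* is a pair $x<x'\le K$ with a zero at $x$ and a one at $x'$. Define
$$\mathcal I=\sum_{\text{inversions }(x,x')}\ \min_{[x,x')}\omega,\qquad\mathcal O=\sum_{\text{zeros }x\le K}h(x)\min(1,y/d_x).$$

An inversion appears in the layer with probability at least $1/(4L(x'-x))$. So inner layers contribute at least $\mathcal I/(4L)$ to $\mathbb E\sum_kh_kg_k$.

Now fix a zero at $x\le K$. With probability at least $1/(2L^2)$, the layer is outer, $s\in[d_x,2d_x]$, and the chosen class contains at least $y/L$ ones. Given this, slot $x$ receives a one with probability at least
$$1-e^{-y/(2Ld_x)}\ge\frac{\min(1,y/d_x)}{4L}.$$
So outer layers contribute at least $\mathcal O/(8L^3)$. It remains to prove
$$\Psi\le16L(2\mathcal I+\mathcal O). \tag{B.2}$$

Let $z$ be the smaller of $K$ and the total number of ones. Match each zero at a position $k\le z$ with a distinct one at a position $l>z$. Then $\Psi\le\sum_{(k,l)}(h(k)-h(l))$. We charge the matched pairs to terms of $\mathcal I$ and $\mathcal O$.

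*Pairs with $l\le K$.* For each $x\in[k,l)$, charge the inversion $(k,x)$ if $x$ holds a one, and $(x,l)$ otherwise. By regularity, the total charge is at least
$$(l-k)\min_{[k,l)}\omega\ge\frac{h(k)-h(l)}L.$$

*Pairs with $l>K$.* Suppose there are $y'\le y$ of them. Discard those with $d_k<y'/2$. These are at most half of the pairs and have the smallest values of $h(k)$, so at least half of $\sum h(k)$ remains.

For a remaining pair, consider the first $\lceil d_k/2\rceil$ positions $x$ of $[k,K]$. Each has $d_x\ge y'/4$. If $x$ holds a one, charge the inversion $(k,x)$. Otherwise charge a $1/y'$ share of the term of $x$ in $\mathcal O$. Either charge is at least $\frac14\min_{[k,K]}\omega$. By regularity, the pair collects at least $h(k)/(8L)$.

Each inversion is charged at most twice, once through each endpoint. The shares taken from any term of $\mathcal O$ sum to at most one. This proves (B.2). $\square$

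### Proof of Lemma 3.3

**Step 1: the weights.** We use two families.

- *Flat weights* are $\omega_i=\beta$, for each $K$ visited by Sort.
- *Peaked weights* are $\omega_i=1/(1+|i-j|)$, for $K=m$ and each $j\le m$.

There are at most $2N$ choices in all, each with $\Omega\le2N$. Peaked weights also have $\Omega\le L/2$.

Flat weights are clearly regular. For peaked weights and an interval $I$, let $R=1+\max_{i\in I}|i-j|$. If $R\le2|I|$, then $L|I|\min_I\omega\ge L/2\ge\Omega$. Otherwise the weights on $I$ are within a factor of two of each other. So peaked weights are regular too.

Put $\zeta=L^{10}\eta$, and call a choice $(K,\omega)$ *finished* when
$$w_K\min(\Psi,\Omega)\le\zeta. \tag{B.3}$$
Accurate layers preserve (B.3). In Steps 2 and 3 we fix one choice and show that the $L^9$ layers for its value of $K$ finish it.

**Step 2: the progress of one layer.** Suppose the choice is unfinished. Call a slot *clear* if it survives thinning and the improvements $g_{k'}$ of the other surviving slots sum to at most $2$.

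If $k$ is clear, every ranking $\rho$ in the average defining $\bar\kappa_{kl}$ satisfies $Q_K(\rho)\ge e^{-4}Q_K(\sigma)$. Lemma 2.2(a,b) then gives $\kappa_k\ge cw_K\alpha_k$, where:

- $\alpha_k=h_k$ for flat weights;
- $\alpha_k=d/B$ for peaked weights and an inner layer of distance $d<B$;
- $\alpha_k=1$ for peaked weights and all other layers.

We claim that $\sum_kh_ke_k/\alpha_k\le CL^2\eta$. By (3.1) and Cauchy–Schwarz, $\sum_ke_k\le CL\eta$. This settles the first case, and also the third, where $h_k\le L$. In the second case $e_k\le CL/\sqrt n$ and $\sum_kh_k\le d\Omega$. The sum is then at most $CL^2B/\sqrt n\le CL^2\eta$, since $B\le2N$.

Put $H=\frac1{64}\sum_{k\text{ clear}}h_kg_k$. By Lemma 3.1(a,c), an accurate layer lowers $\Psi$ by at least
$$H-CL^2\eta/w_K. \tag{B.4}$$

Let $\nu^*$ be the largest thinning rate with $\nu^*\Theta_K^*\le1$, so that $\nu^*\ge1/(2\max(1,\Theta_K^*))$. Every $K$-layer has $\sum_kg_k\le\Theta_K^*$. By Markov's inequality, at rate $\nu^*$ each slot is clear with probability at least $\nu^*/2$. This rate is drawn with probability at least $1/L$, so Lemma 3.2 gives
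$$\mathbb EH\ge c\nu^*\Psi/L^5. \tag{B.5}$$

**Step 3: contraction.** While the choice is unfinished, $Q_K(\sigma)\ge\zeta/\Omega\ge e^{-L}$, and therefore $\Theta_K(\sigma)\le L$. Define
$$\Phi=\begin{cases}\Psi,&\Theta_K^*\le4L,\\ \sum_{i\le K}\omega_i\,(2L-\Theta_i(\sigma)),&\Theta_K^*>4L.\end{cases}$$
The difference $\Phi-\Psi$ does not depend on $\sigma$. We claim that while the choice is unfinished,
$$\Phi\ge\min(\Psi,\Omega),\qquad\Phi\ge H,\qquad\nu^*\Psi\ge c\Phi/L^2. \tag{B.6}$$

In the first case, $\nu^*\ge1/(8L)$. Also $H\le\Psi$, because making the best exchange at every slot leaves $\Psi$ nonnegative.

In the second case, $L\Omega\le\Phi\le2L\Omega$. The improvements of the clear slots sum to at most $5/2$, so $H\le\Omega$. For $i\ge K/2$ we have $\Gamma_i\ge\Theta_K^*/2-L\ge\Theta_K^*/4$. By regularity, these indices carry weight at least $\Omega/(2L)$. Thus $\nu^*\Psi\ge\Omega/(16L)$. This proves (B.6).

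By (B.5) and (B.6), $\mathbb EH\ge c\Phi/L^7$. Since (B.3) fails, the error term in (B.4) is at most $C\Phi/L^8$.

Let $\Phi_t$ equal $\Phi$ after $t$ layers if all batches so far were accurate and the choice is still unfinished. Otherwise set $\Phi_t=0$. Whenever $\Phi_t>0$,
$$\Phi_{t+1}\le\Phi_t-H+C\Phi_t/L^8.$$
This includes the case $\Phi_{t+1}=0$, because $H\le\Phi_t$. Hence $\mathbb E\Phi_{t+1}\le(1-c/L^7)\mathbb E\Phi_t$.

Initially $\Phi_0\le4LN^2$, and every nonzero $\Phi_t$ is at least $\zeta$. Markov's inequality gives
$$\Pr(\Phi_{L^9}>0)\le4LN^2e^{-cL^2}/\zeta\le e^{-L}.$$
After a union bound, it remains to deduce (3.2) when all choices are finished.

**Step 4: from (B.3) to (3.2).** Let $I=(K',K]$ be a nonempty intersection of a cell with $[m]$.

Suppose first that $|I|=1$ or $w_{K'}\le e^5w_K$. By (A.1), every choice of weights at $K$ satisfies
$$\sum_{i\in I}\omega_i\lambda_i\delta_i\le Cw_K\min(\Psi,\Omega)\le C\zeta.$$
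The flat weights give $\beta\sum_{i\in I}\lambda_i\delta_i\le C\zeta$. If $K=m$, the peaked weights give $\lambda_j\delta_j\le C\zeta$ for every $j\in I$.

Otherwise $\ell=\lfloor K'/L\rfloor\ge|I|\ge2$ and $w_{K'}>e^5w_K$. We claim that
$$\beta\ell\,w_{K'}\le\zeta. \tag{B.7}$$
This is immediate if $w_{K'}\le e^{2-L}$, so assume the opposite and take $i\in(K'-\ell,K']$. Geometric patience and the ordering of the $v_i$ imply
$$w_K^*\ge(w_i^*)^{(K-1)/(i-1)}\ge(w_i^*)^{1+3/L}.$$
Thus either $w_i^*<e^{-L}$ or $w_i^*\le e^3w_K^*\le e^3w_K$. In both cases $w_i^*\le e^{-2}w_{K'}\le e^{-2}w_i$, so $\Gamma_i\ge1$ by (A.1). The flat weights at $K'$ therefore have $\min(\Psi,\Omega)\ge\beta\ell$, and (B.3) yields (B.7).

From (B.7) we get $\beta\sum_{i\in I}\lambda_i\delta_i\le\zeta$. If $K=m$, then $\beta\ell\ge\ell/m\ge1/(4L)$, so $\lambda_j\delta_j\le w_{K'}\le4L\zeta$ for $j\in I$.

Summing over at most $L^2$ cells proves (3.2) with $\epsilon=CL^2\zeta\le L^{13}\eta$. $\square$

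### Proof of Lemma 3.4

Let the cell be $(K',K'+\ell]$. Call a pair $m<m'$ in it *steep* if $q(m')^{m-1}<q(m)^{m-1}/4$. If such a pair exists, then $\ell\ge2$ and $K'\ge L\ell$.

For a steep pair, put $p_k=q(m)^{k-1}v_kQ_{k-1}^*$, which is non-increasing in $k$. Replacing $q(m)$ by $q(m')$ increases no term of (2.2), and at least halves every term with $k\ge(m+1)/2$. At least $(K'-\ell)/2$ of those terms have $k\le K'$. The longer list adds at most $\ell$ terms, each at most $p_{K'}$. Therefore
$$V(m)-V(m')\ge\Big(\frac{K'-\ell}4-\ell\Big)p_{K'}\ge\frac L5\,\ell p_{K'}\ge\frac L5\sum_{K'<k\le m}p_k. \tag{B.8}$$

Write $q_*=q(m^*)$. By (2.2),
$$V^*-U(\sigma,m^*)=\sum_{i<m^*}(1-q_*)q_*^{i-1}\delta_i+q_*^{m^*-1}\delta_{m^*}.$$
Suppose $m_2=m^*$ or $(m^*,m_2)$ is not steep. Then $q_*^{i-1}\le4q(m_2)^{i-1}$ for all $i\le m^*$, and $1-q_*\le1-q(m_2)$. Property (3.2) for $m_2$ bounds the display by $8\epsilon$.

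Now suppose $(m^*,m_2)$ is steep. By (B.8), the positions in $(m_1,m^*]$ contribute at most $\frac5L(V^*-V(m_2))$ to $V^*$. Truncating both lists at $m_1$ gives
$$V^*-U(\sigma,m^*)\le\sum_{i<m_1}(1-q_*)q_*^{i-1}\delta_i+q_*^{m_1-1}\delta_{m_1}+\frac5L\big(V^*-V(m_2)\big).$$
The pair $(m_1,m^*)$ is not steep, since (B.8) would otherwise make $m_1$ a smaller optimal frequency. Hence
$$q(m_1)-q_*\le\frac{\log4}{m_1-1}\le\frac3{m_1}.$$
So $1-q_*\le3(1-q(m_1)+1/m_1)$, and also $q_*\le q(m_1)$. Property (3.2) for $m_1$ bounds the first two terms by $4\epsilon$ in total. $\square$

### Proof of Theorem 3.5

If $T<n_0$, then $Reg(T)\le T\le8\Lambda+2\sqrt{NBT}$. Otherwise every epoch that starts has $n\le2T$. Each user has nonnegative expected regret, so we may let the last epoch run to completion.

An epoch runs at most $2L^{13}$ layers, each with at most $Ln$ users. It therefore has at most $3L^{14}n$ users.

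Put $\chi=\mathbb E(1-\tau/n)_+$. Since $n\ge2(a+b)$, we have $3/8\le\chi\le1$. Since $t_k\le D$, the mean of $\hat U_m$ is within $D/n$ of $\chi U(\sigma,m)$. By Hoeffding's inequality,
$$|\hat U_m-\chi U(\sigma,m)|\le\sqrt{LM/n}+D/n\le\epsilon_n \tag{B.9}$$
except with probability $2e^{-L}$.

A union bound shows that, with probability at least $1-1/T$, all batches are accurate, every call to Sort returns an $\epsilon_n$-sorted ranking, and (B.9) always holds. The users among the first $T$ who are served after a failure contribute at most one to the expected regret.

Until a failure occurs, we show by induction that at the start of epoch $n$,
$$m^*\text{ is active},\qquad V^*-U(\sigma,m)\le100\epsilon_n\ \text{ for every active }m. \tag{B.10}$$
This holds initially because $\epsilon_{n_0}\ge1/4$. By Lemma 3.1(a), the inequality persists throughout the epoch.

After the sorting step, apply Lemma 3.4 to the smallest and largest active frequencies in the cell of $m^*$. Since $V(m_2)\ge U(\sigma,m_2)$,
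$$V^*-U(\sigma,m^*)\le8\epsilon_n+500\epsilon_n/L\le9\epsilon_n.$$
By (B.9), $m^*$ stays active. Every retained $m$ satisfies $\chi(U(\sigma,m^*)-U(\sigma,m))\le13\epsilon_n$. Thus
$$V^*-U(\sigma,m)\le44\epsilon_n\le100\epsilon_{2n},$$
which completes the induction.

By (B.10) and Lemma 3.1(b), the regret of epoch $n$ is at most
$$300L^{14}n\epsilon_n+CL^{13}\sqrt{LNBn}\le CL^{27}\sqrt{NBn}+CL^{14}\Lambda.$$
Summing over the at most $L$ powers of two $n\le2T$ proves the theorem. $\square$

### Proof of Theorem 4.1

**Instances.** Put $M'=\min(M,\lfloor N/3\rfloor)\ge M/5$ and $p=1/(4M')$, and let $\varepsilon\in(0,1]$. Set $q(m)=1$ for $m\le M'$ and $q(m)=0$ otherwise. A user's *effective list* is her whole list if $m\le M'$, and only its first message otherwise.

For $A\subseteq[N]$, instance $A$ has $v_i=p(1+\varepsilon1\{i\in A\})$. In every such instance, every effective list fails to convert with probability at least $1/2$.

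To handle revised lists, let $S^r$ be the effective list that user $r$ would receive if she never converted, with the agent's random seed and the other users' randomness held fixed. This list is independent of her own randomness, and it agrees with her actual effective list until she converts. Her conversion probability given $S^r$ is therefore $1-\prod_{i\in S^r}(1-v_i)$.

Let $Z_i\in[0,T]$ count the users who never convert and whose effective list omits $i$. This is a function of the complete transcript, and
$$\tfrac12\sum_r\Pr(i\notin S^r)\le\mathbb EZ_i\le\sum_r\Pr(i\notin S^r).$$
If $|A|=M'$, a list that omits $j$ messages of $A$ loses at least $\frac12((1+p\varepsilon)^j-1)\ge jp\varepsilon/2$. Hence
$$Reg_A(T)\ge\frac{p\varepsilon}2\sum_{i\in A}\mathbb E_AZ_i. \tag{B.11}$$

**Information.** Fix $A'$ of size $M'-1$ and $i\notin A'$. For an effective list with sending offsets $t_k$, put
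$$g_k(x)=g(x-t_k),\qquad f=\sum_kp_kg_k,\qquad\bar F(x)=1-\int_0^xf,\qquad H=f/\bar F.$$
Here $p_k\in[p/2,2p]$ is the probability under $A'$ that position $k$ triggers the conversion. Primes denote the same quantities under $A'\cup\{i\}$.

Until a user converts, her conversion intensity at offset $x$, given the observed history, is $H(x)$. It depends only on messages already sent. By the likelihood formula for point processes [17], the divergence $\mathrm{KL}_i$ of the transcript law under $A'$ from its law under $A'\cup\{i\}$ is
$$\mathrm{KL}_i=\sum_r\mathbb E_{A'}\int_0^{X_r}\Big(H\log\frac H{H'}-H+H'\Big)dx\le\sum_r\mathbb E_{A'}\int_0^\infty\frac{(H-H')^2}{H'}\,dx.$$
The intensities here are those of $S^r$, and $0/0=0$.

The last integral vanishes if $i\notin S^r$. If $i$ is at position $k$, then $p_k$ changes by at most $p\varepsilon$, and each later $p_j$ changes by at most $2p\varepsilon p_j$. Therefore
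$$|f'-f|\le p\varepsilon(g_k+2f),\qquad|\bar F'-\bar F|\le2p\varepsilon.$$
Since $\bar F,\bar F'\ge1/2$, this gives $|H-H'|\le Cp\varepsilon(g_k+f)$. Also $H'\ge\frac p2\sum_jg_j\ge f/4$. So the integral is at most
$$Cp\varepsilon^2\int\frac{g_k^2}{\sum_jg_j}+Cp^2\varepsilon^2.$$

Each position holds one message, and $\sum_kg_k^2/\sum_jg_j\le\max_kg_k$. Moreover,
$$\int\max_kg_k\le\mathcal A:=\min\big(M',\,1+D\|g\|_\infty\big).$$
To see the second bound, note that the modes of the $g_k$ lie in an interval of length at most $D$. To its left the maximum is the earliest translate, and to its right it is the latest. These two tails have total mass one.

It follows that $\sum_{i\notin A'}\mathrm{KL}_i\le CTp\varepsilon^2\mathcal A$. Choose
$$\varepsilon=\min\big(1,\ c\sqrt{NM'/(\mathcal AT)}\big)$$
with $c$ small enough that the average of $\mathrm{KL}_i$ over $i\notin A'$ is at most $1/32$.

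**Averaging.** There are at least $2M'$ messages outside $A'$, and $|S^r|\le M'$. So the average of $\mathbb E_{A'}Z_i$ over $i\notin A'$ is at least $T/4$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_{A'\cup\{i\}}Z_i$ is at least $T/8$.

A uniform pair $(A',i\notin A')$ corresponds to a uniform pair $(A,i\in A)$. Averaging (B.11) over $A$ therefore gives regret at least $\varepsilon T/64$. Since $M'/\mathcal A\ge\frac15\max\big(1,M/(1+D\|g\|_\infty)\big)$, the theorem follows. $\square$

### Proof of Corollary 4.2

The upper bounds follow from Theorem 3.5, because $a+D\le\sqrt{NBT}$.

For a log-concave density $g$ with distribution function $G$, the function $g\circ G^{-1}$ is concave, since its derivative $(\log g)'\circ G^{-1}$ is non-increasing. Hence $g(G^{-1}(u))\ge\|g\|_\infty\min(u,1-u)$, and
$$b=\int_{1/4}^{3/4}\frac{du}{g(G^{-1}(u))}\le\frac2{\|g\|_\infty}.$$
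In setting (b), the uniform law on $[0,\tau_{max}]$ also satisfies $b\le2/\|g\|_\infty$.

In both settings $1+D\|g\|_\infty\le3D/b$, so the maximum in Theorem 4.1 is at least $B/4$. Since $T\ge NB$, the lower bound is $c\sqrt{NBT}$. $\square$

### Proof of Corollary 4.3

Send each user one uniformly random message until $L^2$ conversions have been seen, and continue for $\lceil\tau_{max}\rceil$ more users. The delays of the first $L^2$ converting users, in order of arrival, are then known. They are independent samples from the delay law.

Let $a$ and $a+b$ be their empirical $1/8$ and $7/8$ quantiles. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function is uniformly within $1/32$ of the true one, except with probability $2e^{-L^2/512}\le1/T$. In that case (2.1) holds and $b\le b'\le D$. Now run Algorithm 2.

Let $\bar v$ be the average attraction probability. If $\bar v=0$, there is no regret. Otherwise the preliminary phase has expected length at most $L^2/\bar v+2\tau_{max}+2$, and each of its users costs at most $V^*\le\min(1,N\bar v)$. Its regret is therefore at most
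$$\min\big(T,\ NL^2+2D+2\big)=\tilde O(\sqrt{NT}+D).$$
Theorem 3.5 bounds the rest. $\square$
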